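# A Short Proof of the Oracle Property of Composite Quasi-Likelihood Estimators in Grouped Dynamic Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main result of Chu (2017): the composite quasi-likelihood (CQL) estimator of a grouped error-correction panel has the same centered (mixed) normal limit whether the groups are known or estimated. One argument covers stationary and unit-root covariates. A change of parameters gives the limit law, and one Chernoff bound shows that the feasible and oracle estimators coincide with probability tending to one. The result needs repair, because the printed oracle theorems have hypotheses that cannot hold with two or more groups. We prove the oracle property under satisfiable hypotheses when $T\ge CN\log N$, and show that it fails in a basic design when $\log N\ll T\le N\log N$.

# 1 Introduction

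This paper revisits the asymptotic theory of the CQL estimator of Chu (2017) [**Chu**, henceforth], whose theorems and assumptions we cite with the prefix C. The main result of **Chu** has two parts. With known groups, the estimator is asymptotically (mixed) normal without bias (Theorems C2 and C4). Estimating the groups leaves this limit unchanged (Theorems C7 and C10).

To be specific, units $i=1,\dots,N$ with labels $g_i\in\{1,\dots,G\}$ are observed at dates $t=1,\dots,T$ and obey
$$\Delta y_{i,t}=\mu_i+\phi_{g_i}(y_{i,t-1}-\theta_{g_i}^\top x_{i,t})+\lambda^\top w_{i,t}+\epsilon_{i,t},\tag{1.1}$$
where $w_{i,t}$ stacks $\Delta y_{i,t-1},\dots,\Delta y_{i,t-p+1}$ and $\Delta x_{i,t},\dots,\Delta x_{i,t-q+1}$. The estimator averages (1.1) over $i$ and fits the resulting single equation by least squares.

**Heuristics**

With known groups, the averaged equation becomes a linear regression after a change of parameters. With unknown groups, misclassifying $m$ units adds an unpredictable term to the fitted values. Relative to the noise, its variance is at least of order $m/N$, however the slopes are chosen. Such a candidate beats the truth with probability at most $e^{-\delta mT/N}$, and there are roughly $N^m$ assignments of this kind. This suggests exact recovery once $T/N$ exceeds a multiple of $\log N$.

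**Relation to the Existing Works**

Like Bonhomme and Manresa (2015), **Chu** proceeds in three stages: consistency, classification near the true parameter, and comparison of two criteria. The stages are carried out separately for the two kinds of covariates. They rely on an exact-penalty reformulation and on moment inequalities, tail bounds and a functional central limit theorem for mixing fields. None of these is needed below.

Our tools have precedents:

- The change of parameters is familiar in error-correction models (Bårdsen, 1989). Lemma 1 is the classical exponential proof of the martingale central limit theorem (Brown, 1971; Liptser and Shiryaev, 1989).
- Summing Chernoff bounds over the number of wrong labels is standard in integer least squares (Hansen, Hassibi, Dimakis, and Xu, 2009). See Papailiopoulos (2026) for a converse in that problem.
- The closest result to our Theorem 2 is due to Wang, Wu, Zhu, Zhou, and Song (2022). They prove exact recovery of grouped regression coefficients from independent data, assuming a lower bound on the misfit per wrong label. They also give a two-group analogue of (A.3).
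- To handle lagged dependent variables and unit roots without assuming such a bound, we use the martingale small-ball condition of Simchowitz, Mania, Tu, Jordan, and Recht (2018), which extends an idea of Mendelson (2015). We combine it with a standard supermartingale device (e.g., Bercu and Touati, 2008).

**Contributions**

First, Theorem 1 gives the limit law in both cases, with no restriction on $N/T$. It includes two corrections to the printed statements, explained in Remark 5.1.

Second, Theorem 2 proves the oracle property in one stage. Its conclusion, exact equality with the oracle estimator, implies the rates asserted in Theorems C7 and C10.

Third, the hypotheses of Theorem 2 differ from those of **Chu**, and we show why a change is needed. Proposition 1 proves Theorems C7 and C10 exactly as printed, but only because their separation assumptions cannot be met. Proposition 2 shows that the intended claim, an oracle property when $N$ is as large as $T$, is false.

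**Outline**

Sections 2–4 set out the notation, assumptions and estimators. Section 5 states the results and Section 6 concludes. All proofs are in Section A.

# 2 Notations

Limits are taken as $N,T\to\infty$, with $G$, the lag orders and $d_x=\dim x_{i,t}$ fixed. True parameters carry the subscript $0$, and $g^0$ is the true assignment. An asterisk in place of $i$ denotes the average over all units, and a further superscript $(c)$ restricts the average to true group $c$. The Euclidean norm is $\|\cdot\|$, and "w.p.a.1" means "with probability approaching one".

We write $H(\psi,\psi')$ for the Euclidean distance between two parameter vectors, minimized over relabellings of the groups. Likewise, $m(g)$ is the number of units on which $g$ and $g^0$ disagree, minimized over relabellings.

# 3 Model and Assumptions

The data follow (1.1) with non-random fixed effects. The true group shares $\pi_c$ are at least some $\pi_{\min}>0$. As in **Chu**, $\lambda$ is common to the groups. The parameter of interest is $\psi=(\theta^\top,\phi^\top,\mu_*)^\top$.

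Let $z_{i,t}=(y_{i,t-1},x_{i,t}^\top)^\top$, and let $z_t$ stack these vectors over $i$. Let $\mathcal F_t$ be generated by the $z_j$ with $j\le t$, starting from a fixed presample date. Then $w_{i,t}$ is $\mathcal F_t$-measurable and $\epsilon_t=(\epsilon_{i,t})_{i\le N}$ is $\mathcal F_{t+1}$-measurable. Put $e_t=\sqrt N\epsilon_{*,t}$.

**Assumption 1** *The vectors $\epsilon_t$ are centered and identically distributed over time, and $\epsilon_t$ is independent of $\mathcal F_t$. Moreover $e_t\xrightarrow{d}N(0,\sigma^2)$, $Ee_t^2\to\sigma^2>0$, and $\operatorname{Var}\epsilon^{(c)}_{*,t}\to0$ for each $c$.*

**Assumption 2** *The roots of each group's autoregressive polynomial lie outside the unit circle. The value $\psi_0$ is interior to a compact set $\Theta$ that is invariant under relabelling.*

Assumption 2 implies $\phi_{0,c}\ne0$. Assumption 1 is our reading of the standing conditions of **Chu**. Independence of errors and covariates is postulated below equation (1.1) there, and we do not cover covariates that are merely uncorrelated with the errors. Approximate normality of $e_t$ is the premise of Section 4 there, and $e_t$ is exactly normal if the normal errors of Assumption C1 are jointly normal.

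The variance condition is implied by the mixing conditions of **Chu**. Indeed, Davydov's (1968) inequality $|\operatorname{Cov}(X,Y)|\le C\alpha^{1-2/r}\|X\|_{L^r}\|Y\|_{L^r}$, where $r>2$ and $\alpha$ is the mixing coefficient of $X$ and $Y$, makes covariances vanish with lattice distance.

# 4 Estimation with Known/Unknown Group Memberships

Put $\beta_c=\phi_c(1,-\theta_c^\top)^\top$. Maximizing the CQL amounts to minimizing
$$S(\psi,\lambda,g)=N\sum_{t=1}^T\Big(\Delta y_{*,t}-\mu_*-\lambda^\top w_{*,t}-\frac1N\sum_{i=1}^N\beta_{g_i}^\top z_{i,t}\Big)^2$$
over $\psi\in\Theta$ and unrestricted $\lambda$. The oracle estimator $\widetilde\psi$ fixes $g=g^0$. The feasible estimator $(\widehat\psi,\widehat g)$ is any global minimizer when $g$ is also free. The variance estimators $\widetilde\sigma^2$ and $\widehat\sigma^2$ are the two minima divided by $T$.

By (1.1), $S=\sum_t(e_t-d_t)^2$, where
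$$d_t=\sqrt N(\mu_*-\mu_{*0})+\sqrt N(\lambda-\lambda_0)^\top w_{*,t}+\frac1{\sqrt N}\sum_i(\beta_{g_i}-\beta_{0,g_i^0})^\top z_{i,t}.\tag{4.1}$$
Thus the estimators maximize the *gain* over the true parameters,
$$\Gamma(\psi,\lambda,g)=\sum_t(2e_td_t-d_t^2).$$

# 5 Asymptotic Theory

## 5.1 Known Group Membership

Let $\xi^{(c)}_{*,t}=y^{(c)}_{*,t-1}-\theta_{0,c}^\top x^{(c)}_{*,t}$, and stack the regressors in the column
$$R_t=\Big((\pi_c\phi_{0,c}x^{(c)}_{*,t})_{c\le G},\ (-\pi_c\xi^{(c)}_{*,t})_{c\le G},\ -1,\ -w_{*,t}\Big).$$
Given a diagonal matrix of rates $K$, put $r_t=\sqrt NK^{-1}R_t$ and $J_T=\sum_tr_tr_t^\top$.

**Assumption 3** *One of the following holds.*

*(a) (Stationary case.) $K=\sqrt{NT}\,\mathbb I$, and $J_T\xrightarrow{p}J$ with $J$ non-random and positive definite.*

*(b) (Unit-root case.) $K=\operatorname{diag}(T\,\mathbb I_{Gd_x},\sqrt{NT}\,\mathbb I)$, and $J_T\xrightarrow{d}J$ with $J$ almost surely positive definite. The sequence $(\epsilon_t)_{t\ge1}$ is independent of the $\sigma$-field $\mathcal X$ generated by all covariates and the presample values of $y$.*

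Let $K_\psi$ and $\mathcal H^{-1}$ denote the blocks of $K$ and $J^{-1}$ that correspond to $\psi$.

**Theorem 1 (Asymptotic Normality)** *Under Assumptions 1–3, $\widetilde\sigma^2\xrightarrow{p}\sigma^2$ and*
$$K_\psi(\widetilde\psi-\psi_0)\xrightarrow{d}\sigma\mathcal H^{-1/2}Z,$$
*where $Z$ is a standard normal vector independent of $\mathcal H$.*

**Remark 5.1** The rank conditions in Assumption 3 are Assumptions C4 and C6 with $w_{*,t}$ included among the regressors. Thus $\mathcal H$ is the limiting Gram matrix after $w_{*,t}$ is partialled out. The proofs in **Chu** already work with that matrix, and they treat $(T^{-1}\sum_tw_{*,t}w_{*,t}^\top)^{-1}$ as bounded.

One cannot leave $w_{*,t}$ out of the rank condition. Take one group with $y_{i,t}=x_{i,t}+\epsilon_{i,t}$, $x_{i,t}=f_t+v_{i,t}$ and $w_{i,t}=\Delta x_{i,t}$, where all $f_t,v_{i,t},\epsilon_{i,t}$ are independent standard normals. Assumption C4 holds, but $\xi_{*,t}+w_{*,t}=\epsilon_{*,t-1}$. Hence $\widetilde\phi-\phi_0$ is an estimated autoregressive coefficient of white noise, of order $T^{-1/2}$ rather than $(NT)^{-1/2}$.

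The second correction is the factor $\sigma^2$, which is missing from the variance in Theorem C4.

## 5.2 Unknown Group Membership

We replace the separation conditions C7 and C8 by the following.

**Assumption 4** *There are constants $\kappa,\tau,k>0$ such that:*

*(a) the pairs $(\phi_{0,c},\theta_{0,c})$, $c\le G$, are distinct;*

*(b) $P(|a^\top z_t-\zeta|\ge\kappa\|a\|\mid\mathcal F_{t-1})\ge\kappa$ for all $1\le t\le T$, all non-random $a$, and all $\mathcal F_{t-1}$-measurable $\zeta$;*

*(c) $E\exp(ue_t)\le\exp(u^2\tau^2/2)$ for all real $u$, and $E\|z_{i,t}\|\le T^k$ for all $i$ and all $t\le T+1$.*

Condition (b) asks each unit to have some unpredictable variation of its own. It holds if, given the past, $z_t$ has an independent additive normal component whose covariance eigenvalues are bounded away from zero. The conditional density of $a^\top z_t$ is then $O(1/\|a\|)$. The first half of (c) is automatic for jointly normal errors.

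**Theorem 2 (Oracle Property)** *Under Assumptions 1–4 there is a constant $C$ such that, if $T\ge CN\log N$, then after relabelling*
$$P\big(\widehat g=g^0,\ \widehat\psi=\widetilde\psi,\ \widehat\sigma^2=\widetilde\sigma^2\big)\to1.$$
*Consequently $H(\widehat\psi,\widetilde\psi)=o_p(\delta_{N,T})$ for every positive sequence $\delta_{N,T}$, and $\widehat\psi$ has the limit law of Theorem 1.*

**Remark 5.2** The assumptions can be met. Take two groups of equal size and, for $i$ in group $c\in\{1,2\}$,
$$y_{i,t}=c\,x_{i,t}+\epsilon_{i,t},\qquad x_{i,t}=f_{c,t}+v_{i,t},\tag{5.1}$$
where all $f_{c,t},v_{i,t},\epsilon_{i,t}$ are independent standard normals. This is (1.1) with $\phi_{0,c}=-1$, $\theta_{0,c}=c$ and no $w$. It is a design with common group trends, of the kind that motivates **Chu**. The group means satisfy $x^{(c)}_{*,t}=f_{c,t}+o(1)$ and $\xi^{(c)}_{*,t}=-c\,\Delta f_{c,t}+o(1)$ in $L^2$, which gives Assumption 3(a). The other assumptions are immediate. If $v_{i,t}$ is replaced by $\sum_{j=1}^tv_{i,j}$ and $N/T\to0$, Donsker's theorem gives Assumption 3(b).

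The next two results explain the change of hypotheses. They are not used to prove Theorems 1 and 2.

**Proposition 1 (The Printed Statements)** *For $G\ge2$, Assumption C7 contradicts Assumption C3, and Assumption C8 never holds. For any $G$, Assumption C6 contradicts Assumptions C1, C2 and C5. Hence Theorems C4, C7 and C10 are true as printed, but they are vacuous apart from the trivial case $G=1$ of Theorem C7.*

Theorem C4 acquires content when stationary group components are added to the covariates, an extension that **Chu** mentions without proof. Theorem 1 covers this extension.

**Proposition 2 (Failure in Shorter Panels)** *In design (5.1), suppose that $\log N=o(T)$ and $T\le N\log N$. Then*
$$\sqrt{NT}\,H(\widehat\psi,\psi_0)\xrightarrow{p}\infty,\qquad\text{whereas}\qquad\sqrt{NT}\,\|\widetilde\psi-\psi_0\|=O_p(1).$$

This range includes $T=N$, which the growth conditions of **Chu** allow.

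# 6 Conclusion

The limit law and the oracle property of the CQL estimator each follow from one short lemma. The first places no restriction on $N/T$. The second holds once $T$ exceeds a multiple of $N\log N$, and in the stationary case this order cannot be lowered. We do not determine the best constant or address the choice of $G$.

# A Mathematical Proofs

## A.1 Proofs of Results in Section 5.1

**Lemma 1** *Let Assumption 1 hold. Let $(\mathcal G_t)$ be a filtration such that $e_t$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$. If the real variables $a_t$ are $\mathcal G_{t-1}$-measurable and $\sum_ta_t^2\xrightarrow{p}v$ for a constant $v$, then*
$$E\Big[\exp\Big(\mathrm i\sum_ta_te_t\Big)\Bigm|\mathcal G_0\Big]\to\exp(-\sigma^2v/2)\quad\text{in }L^1.$$

**Proof of Lemma 1.** Replacing $a_t$ by $a_t\mathbf 1(\sum_{j\le t}a_j^2\le v+1)$ changes nothing w.p.a.1, so we may assume $\sum_ta_t^2\le v+1$.

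Let $h(u)=\exp(\sigma^2u^2/2)\,E\exp(\mathrm iue_1)$, so that $h(0)=1$ and $h'(0)=0$. Assumption 1 makes $e_1^2$ uniformly integrable. Hence the characteristic function of $e_1$ and its first two derivatives converge locally uniformly to those of $N(0,\sigma^2)$, and $h''\to0$ locally uniformly. Therefore $|h(u)-1|\le\rho u^2$ for $u^2\le v+1$, where $\rho\to0$.

The process $M_t=\exp\sum_{j\le t}(\mathrm ia_je_j+\sigma^2a_j^2/2)$ is bounded by $B=\exp(\sigma^2(v+1)/2)$, and
$$E[M_t-M_{t-1}\mid\mathcal G_{t-1}]=M_{t-1}\big(h(a_t)-1\big).$$
Summing over $t$ gives $|E[M_T\mid\mathcal G_0]-1|\le B\rho(v+1)\to0$. Finally, $M_T-\exp(\sigma^2v/2+\mathrm i\sum_ta_te_t)\to0$ in $L^1$ by bounded convergence. ■

**Proof of Theorem 1.**

STEP 1 (linearization). Define the column
$$b=\Big(\big(\tfrac{\phi_c}{\phi_{0,c}}(\theta_c-\theta_{0,c})\big)_{c\le G},\ \phi-\phi_0,\ \mu_*-\mu_{*0},\ \lambda-\lambda_0\Big).$$
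Since $y^{(c)}_{*,t-1}-\theta_c^\top x^{(c)}_{*,t}=\xi^{(c)}_{*,t}-(\theta_c-\theta_{0,c})^\top x^{(c)}_{*,t}$, we have exactly
$$S(\psi,\lambda,g^0)=\sum_t(e_t+r_t^\top Kb)^2.$$
W.p.a.1 the right side has a unique minimizer $\widetilde b$ over all vectors $b$, given by
$$K\widetilde b=-J_T^{-1}\sum_tr_te_t.\tag{A.1}$$

STEP 2 (the Gram matrix). We choose a filtration as in Lemma 1, with $r_t$ being $\mathcal G_{t-1}$-measurable, and a $\mathcal G_0$-measurable matrix $V$ with $J_T-V\xrightarrow{p}0$. In case (a), take $\mathcal G_t=\mathcal F_{t+1}$ and $V=J$.

In case (b), take $\mathcal G_t=\mathcal X\vee\sigma(\epsilon_1,\dots,\epsilon_t)$. By stability, $y^{(c)}_{*,t}$ is an $\mathcal X$-measurable variable plus $\sum_{j=0}^{t-1}\chi_{c,j}\epsilon^{(c)}_{*,t-j}$, where $\sum_j|\chi_{c,j}|<\infty$. The responses enter only those coordinates of $r_t$ that are scaled by $T^{-1/2}$. Hence $r_t=r_t'+r_t''$, where $r_t'$ is $\mathcal X$-measurable and
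$$E\sum_t\|r_t''\|^2=O\big(\max_c\operatorname{Var}\epsilon^{(c)}_{*,1}\big)\to0.$$
Since $\operatorname{tr}J_T=O_p(1)$, the Cauchy–Schwarz inequality shows that $V=\sum_tr_t'r_t'^\top$ has the required property. Replace $V$ by $\mathbb I$ when it is singular, an event of vanishing probability.

STEP 3 (the limit). For a fixed vector $u$, the weights $a_t=u^\top V^{-1/2}r_t$ satisfy $\sum_ta_t^2\xrightarrow{p}\|u\|^2$. Since $V$ is $\mathcal G_0$-measurable, Lemma 1 gives
$$\Big(V,\ V^{-1/2}\sum_tr_te_t\Big)\xrightarrow{d}(J,\sigma Z'),$$
with $Z'$ standard normal and independent of $J$. By (A.1), $K\widetilde b\xrightarrow{d}-\sigma J^{-1/2}Z'$.

In particular $\widetilde b\xrightarrow{p}0$. So w.p.a.1 it corresponds to a unique $(\psi,\lambda)$, this point has $\psi\in\Theta$, and it is the oracle estimator. Since $\widetilde\phi_c/\phi_{0,c}\xrightarrow{p}1$, the $\psi$-block gives the stated limit. Lastly, $T\widetilde\sigma^2=\sum_te_t^2-O_p(1)$, and the weak law for independent, uniformly integrable summands gives $\widetilde\sigma^2\xrightarrow{p}\sigma^2$. ■

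## A.2 Proofs of Results in Section 5.2

For $G=1$ the feasible and oracle estimators coincide by definition, so Theorem 2 needs proof only for $G\ge2$.

**Lemma 2** *Let Assumptions 1, 2 and 4 hold, and put $s=1/(8\tau^2)$. There is a constant $\delta>0$ such that, for every non-random $(\psi,\lambda,g)$,*
$$E\exp\big(s\Gamma(\psi,\lambda,g)\big)\le\exp\big(-\delta\,m(g)\,T/N\big).$$

**Proof of Lemma 2.** Write $m=m(g)$. Since $d_t$ is $\mathcal F_t$-measurable and $e_t$ is independent of $\mathcal F_t$, Assumption 4(c) gives $E[\exp(4sd_te_t-sd_t^2)\mid\mathcal F_t]\le1$. Successive conditioning gives $E\exp\sum_t(4sd_te_t-sd_t^2)\le1$. Now
$$s\Gamma=\tfrac12\sum_t(4sd_te_t-sd_t^2)-\tfrac12\sum_tsd_t^2,$$
so the Cauchy–Schwarz inequality yields
$$E\exp(s\Gamma)\le\Big(E\exp\Big(-s\sum_td_t^2\Big)\Big)^{1/2}.\tag{A.2}$$

Up to an $\mathcal F_{t-1}$-measurable term, $(\lambda-\lambda_0)^\top w_{i,t}$ equals $\ell^\top z_{i,t}$ for a vector $\ell$ that does not depend on $i$ or $t$. By (4.1), $d_t-a^\top z_t$ is therefore $\mathcal F_{t-1}$-measurable, where $a$ has blocks
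$$a_i=N^{-1/2}(\beta_{g_i}+\ell-\beta_{0,g_i^0}).$$

Choose a fixed $\gamma>0$ such that the $G$ open balls of radius $\gamma$ around the points $\beta_{0,c}$ are disjoint. If one ball contains none of the $G$ points $\beta_c+\ell$, then $N\|a_i\|^2\ge\gamma^2$ for every unit of one true group. Otherwise each ball contains exactly one of these points, which defines a relabelling. Then $N\|a_i\|^2\ge\gamma^2$ for every unit misclassified under that relabelling, and there are at least $m$ such units. In both cases,
$$\|a\|^2\ge\pi_{\min}\gamma^2m/N.\tag{A.3}$$

Assumption 4(b), together with (A.3) and $m/N\le1$, now gives
$$E[\exp(-sd_t^2)\mid\mathcal F_{t-1}]\le1-\kappa\big(1-\exp(-s\kappa^2\|a\|^2)\big)\le\exp(-2\delta m/N),$$
where $2\delta=\kappa(1-\exp(-s\kappa^2\pi_{\min}\gamma^2))$. Apply this for $t=T,\dots,1$ in (A.2). ■

**Proof of Theorem 2.** Eventually $N\le T$. By Markov's inequality and Assumption 3, w.p.a.1 every $\|z_{i,t}\|$ with $t\le T+1$ is at most $T^{k+3}$, and all eigenvalues of $\sum_tw_{*,t}w_{*,t}^\top$ are at least one. Call this event $\mathcal A$.

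On $\mathcal A$ there are fixed exponents $k_1,k_2$ with two properties. For every $\psi\in\Theta$ and every $g$, the least-squares value of $\lambda$ has norm at most $T^{k_1}$. Also, every polynomial $\Gamma(\cdot,\cdot,g)$ is $T^{k_2}$-Lipschitz on $\Theta\times\{\|\lambda\|\le T^{k_1}\}$. This set has fixed dimension, so it has a non-random $T^{-k_2}$-net with at most $T^{k_3}$ points, for a fixed $k_3$.

A maximizer of $\Gamma$ has $\Gamma\ge0$. On $\mathcal A$, some point of the net therefore has $\Gamma\ge-1$ with the same assignment. At most $G!(GN)^m$ assignments satisfy $m(g)=m$. By Lemma 2 and Markov's inequality, the probability that some maximizer misclassifies a unit is at most
$$P(\mathcal A^c)+\exp(s)\,G!\,T^{k_3}\sum_{m\ge1}\big(GN\exp(-\delta T/N)\big)^m.$$

The condition $T\ge CN\log N$ eventually implies $T/N\ge(C/2)\log T$, as one sees by treating $T\le N^2$ and $T>N^2$ separately. The bound thus tends to zero once $\delta C/2>k_3+1$. When $\widehat g=g^0$, both estimators solve the same problem, whose solution is unique w.p.a.1 by the proof of Theorem 1. ■

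**Proof of Proposition 1.** Let $G\ge2$. Assumption C7 bounds away from zero the least eigenvalues of two Gram matrices. The first bound is uniform over assignments with $2m(g)/N>\eta_u$, and the second over those with $2m(g)/N<\eta_u$. Projecting out $w_{*,t}$ cannot increase a sum of squares, so each matrix has a diagonal entry no larger than
$$\frac1T\sum_t\Big\|\frac1N\sum_{i:\,g_i=2}x_{i,t}\Big\|^2.\tag{A.4}$$

Consider two assignments. The first puts every unit in group 1. The second moves to group 2 a single unit from outside a largest true group. Their values of $m$ differ by one, so at least one of them is covered by Assumption C7. For both, (A.4) is $O_p(N^{-2})$ under Assumption C3, which is a contradiction.

Excluding small groups would not rescue the assumption. With independent uniform labels, the difference of the regressors $N^{-1}\sum_{g_i=1}x_{i,t}$ and $N^{-1}\sum_{g_i=2}x_{i,t}$ has second moment $O(1/N)$.

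Assumption C8 requires, for every $\eta_u>0$, that a rescaled limit of the first Gram matrix be positive definite whenever $2m(g)/N>\eta_u$. The first assignment above has $m/N\ge\pi_{\min}$, and its matrix has a zero row. So Assumption C8 fails.

Finally, let $G$ be arbitrary and let Assumptions C1, C2 and C5 hold. Substitute $\Delta y^{(c)}_{*,t}=\Delta\xi^{(c)}_{*,t+1}+\theta_{0,c}^\top\Delta x^{(c)}_{*,t+1}$ into the group average of (1.1). This gives a stable autoregression for $\xi^{(c)}_{*,t}$, which **Chu** takes to be stationary. Hence $\xi^{(c)}_{*,t}$ is a constant plus an absolutely summable filter of $\Delta x^{(c)}_{*,t}$ and $\epsilon^{(c)}_{*,t}$. These are averages of centered mixing fields, so their variances vanish by Davydov's inequality.

The sample variance of $\xi^{(c)}_{*,t}$ therefore tends to zero in probability. Up to the factor $\pi_c^2$, it is a principal $2\times2$ minor of the matrix in Assumption C6. The limit of that matrix is thus singular. ■

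**Proof of Proposition 2.** The claim about $\widetilde\psi$ is Theorem 1. Regard time series as vectors in $\mathbb R^T$, so that $\Gamma=2\langle e,d\rangle-\|d\|^2$, and fix $M>0$. Since $\Gamma$ is invariant under relabelling and $\log N=o(\sqrt{T\log N})$, the following two steps suffice.

STEP 1: *$\Gamma\le O_p(\log N)$ uniformly over all $g$ and all $\psi$ with $\|\psi-\psi_0\|\le M/\sqrt{NT}$.*

Write $d=d^0+d^1$, where $d^0$ is the value of $d$ at $(\psi_0,g)$. Then
$$d^0=N^{-1/2}\sum_{i:\,g_i\ne g_i^0}\nu_ix_i,$$
with $\nu_i=1$ in true group 1 and $\nu_i=-1$ in true group 2.

The vector $d^1$ is $T^{-1/2}$ times an average over $i$ of linear combinations, with bounded coefficients, of the series $1$, $x_{i,t}$ and $y_{i,t-1}$. Each such series $u$ satisfies $E\|u\|+E|\langle e,u\rangle|=O(\sqrt T)$. Hence $\|d^1\|+|\langle e,d^1\rangle|=O_p(1)$ uniformly.

Put $f=f_1-f_2$. Gaussian tail bounds, conditional on $e$ and on $f$ respectively, give
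$$\max_i|\langle e,x_i\rangle|+\max_i|\langle f,v_i\rangle|=O_p(\sqrt{T\log N})=o_p(T).$$
So w.p.a.1 we have $\|f\|\le2\sqrt T$ and $\nu_i\langle f,x_i\rangle\ge T/2$ for all $i$. If $d^0$ has $j$ terms, it follows that
$$\|d^0\|\ge\frac{\langle f,d^0\rangle}{\|f\|}\ge\frac j4\sqrt{T/N}.$$
Therefore $\langle e,d^0\rangle\le L\|d^0\|$, where $L=4T^{-1/2}\max_i|\langle e,x_i\rangle|=O_p(\sqrt{\log N})$. Thus
$$\Gamma\le2L\|d\|-\|d\|^2+(L+1)O_p(1)\le L^2+(L+1)O_p(1)=O_p(\log N).$$

STEP 2: *Some admissible $(\psi,g)$ has $\Gamma\ge(1-o_p(1))\sqrt{T\log N}$.*

Let group 1 be $\{1,\dots,n\}$ with $n=N/2$, and put $j=\lfloor\sqrt N\rfloor$. Given $e$, the variables $Z_i=\langle e,v_i\rangle/\|e\|$, $i\le n$, are independent standard normals. Move the $j$ units with the largest $Z_i$ to group 2, set $\theta_1=1-j/(n-j)$, and keep the other parameters at their true values. This point eventually lies in $\Theta$.

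Then $d=N^{-1/2}\sum_{i\le n}\omega_ix_i$, with $\omega_i=1$ for the moved units and $\omega_i=-j/(n-j)$ for the rest. The weights sum to zero, so $f_1$ cancels and $d=N^{-1/2}\sum_i\omega_iv_i$.

The component of $d$ along $e$ is $A=N^{-1/2}\sum_i\omega_iZ_i$. This is $1+o(1)$ times the difference between the mean of the $j$ largest $Z_i$ and the mean of all of them. For fixed $\varepsilon\in(0,1)$, the number of $Z_i$ above $(1-\varepsilon)\sqrt{\log N}$ is binomial with mean $N^{1-(1-\varepsilon)^2/2+o(1)}\gg j$. Also $\max_iZ_i=O_p(\sqrt{\log N})$. Therefore
$$(1-o_p(1))\sqrt{\log N}\le A=O_p(\sqrt{\log N}).$$

Given $e$, the components of the $v_i$ orthogonal to $e$ are independent of the $Z_i$. The rest of $d$ thus has squared norm distributed as $N^{-1}\|\omega\|^2\chi^2_{T-1}$, which is $(1+o_p(1))T/\sqrt N$. Since $T\le N\log N$, we have $T/\sqrt N\le\sqrt{T\log N}$. As $\|e\|^2/T\xrightarrow{p}1$, it follows that
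$$\Gamma=2\|e\|A-A^2-(1+o_p(1))T/\sqrt N\ge(1-o_p(1))\sqrt{T\log N}.\qquad■$$
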